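# Regret-optimal measurement-feedback control against ellipsoidal families of benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in a known, finite-horizon, time-varying linear system with quadratic cost and noisy measurements. No offline measurement-feedback controller is best on every disturbance, and existing regret-optimal designs compete with one benchmark fixed in advance. We compete instead with the best member, chosen in hindsight, of a family of offline controllers. We solve this problem exactly for *ellipsoidal* families, which are those that offer the same responses as an operator-norm ball of linear controllers. Examples are all offline measurement-feedback controllers meeting a given $H_\infty$ bound, all linear ones meeting a given $H_2$ bound, and the $H_2$-optimal ones for all noise covariances of bounded condition number. The optimal regret is the minimum of an explicit convex function of one variable. A linear controller attains it, and at most four fixed disturbances show that no nonlinear or randomized controller does better. For a single linear benchmark the formula needs no search. For any family containing the $H_2$-optimal benchmark, a linear controller is optimal within a factor of 3, but linear controllers need not be exactly optimal.

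## 1 Introduction

An online controller must act before it knows what the disturbances will be. Its regret is the extra cost it pays compared with an offline benchmark. When the disturbance is observed exactly, the benchmark is easy to choose, because one offline controller is cheapest on every disturbance. When only noisy measurements are available, Goel and Hassibi (2021) showed that no offline controller using those measurements has this property. They selected the $H_2$-optimal one and found the linear online controller with least regret against it, by bisection over Nehari problems. They left the $H_\infty$-optimal benchmark for future work.

A guarantee against one benchmark is only as meaningful as the choice of that benchmark. The $H_2$-optimal controller is tuned to white noise of unit covariance, and another covariance gives another controller. The $H_\infty$-optimal controller is in general not unique. On a given disturbance, any of these controllers may be much cheaper than the one the designer picked.

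In this paper the benchmark is picked *after* the disturbance, from a prescribed family. The benchmark cost is then generally not a quadratic form in the disturbance, so the existing reductions to Nehari and $H_\infty$ problems do not apply. It is also no longer clear that a linear controller is best. We show that it is for a large class of families, and that for some other families it is not.

### 1.1 Contributions of this paper

We make three contributions, all for known systems over a finite horizon.

First, we show that three natural families of offline controllers are ellipsoidal (Theorem 1). They are the $H_2$ sublevel sets, the $H_\infty$ sublevel sets, and the $H_2$-optimal controllers for all covariances of bounded condition number. In particular, we can compete with all $H_\infty$-optimal offline controllers at once.

Second, we determine the optimal regret against every ellipsoidal family, over all causal controllers, and construct a linear controller attaining it (Theorem 3). This is our main result. The problem of Goel and Hassibi (2021) is the case of a family with one member. There we replace their bisection by an eigenvalue formula and extend their tightness statement to nonlinear and randomized controllers. We also characterize the achievable competitive ratios and quadratic regret bounds against ellipsoidal families (Corollary 7).

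Third, we consider arbitrary families containing the $H_2$-optimal benchmark. One linear controller is within a factor of 3 of optimal for all of them (Theorem 8). For a family of four linear benchmarks, however, every linear controller can be strictly suboptimal (Proposition 9).

### 1.2 Related work

The closest work is that of Hajar, Sabag and Hassibi (2023). They extend the Nehari reduction to any single linear measurement-feedback benchmark, and give an infinite-horizon state-space solution for the $H_2$ benchmark. Goel and Hassibi (2022) and Zhou and Tzoumas (2022) compete with the clairvoyant controller, which sees the disturbance itself. All three papers fix one benchmark and optimize over linear controllers. Each of their benchmarks is a one-member ellipsoidal family. We do not treat infinite horizons, safety constraints or state-space realizations.

Sabag, Goel, Lale and Hassibi (2021) prove that linear controllers are regret-optimal among nonlinear ones in the full-information setting, using a disturbance that vanishes up to some time. We start from their argument, but Section 4 shows that it does not suffice for families. Linear or affine policies are also known to be optimal in several minimax problems in which the *law* of the noise is constrained (Ugrinovskii and Petersen, 1999; Taşkesen et al., 2025; Nylöf et al., 2026). Our constraint must hold on every realization.

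Several of our tools are classical. Lemma 2 is a form of the description of all norm-preserving dilations by Davis, Kahan and Weinberger (1982). Lemma 4 is a form of the distance formulas of Arveson (1975), Parrott (1978), and Feintuch and Francis (1984). We prove both because we need their singular cases. Our multiplier comes from the S-procedure, which Banjac et al. (2020) and Didier, Sieber and Zeilinger (2022) apply to disturbance bounds in regret problems. Randomized worst-case disturbances under an energy bound appear in Didinsky and Başar (1990); see Mannini and Rawlings (2026) for recent work on that problem. Our choice of two roots of a quadratic adapts the rank-one decomposition of Sturm and Zhang (2003).

## 2 Preliminaries

For $t=0,\dots,T-1$, the system is

$$x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad y_t=C_tx_t+v_t,\qquad x_0=0,$$

with $x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t,v_t\in\mathbb R^p$. The cost is

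$$\sum_{t=0}^{T}x_t^\top W_tx_t+\sum_{t=0}^{T-1}\|u_t\|^2,\qquad W_t\succeq0.$$

Positive definite control weights can be absorbed into $u_t$. All matrices are known.

### 2.1 The input-output description

Stack each signal over time and call $d=(w,v)$ an *instance*. The stacked vectors $W_t^{1/2}x_t$ equal $Fu+Gw$, and $y=Ju+Lw+v$, for suitable matrices $F,G,J,L$. The matrix $J$ is strictly block lower triangular. Put

$$D=\begin{bmatrix}F\\ I\end{bmatrix},\qquad H=\begin{bmatrix}G&0\\0&0\end{bmatrix},\qquad M=\begin{bmatrix}L&I\end{bmatrix}.$$

Then $D$ is injective, $M$ is surjective, and

$$\operatorname{cost}(u,d)=\|Du+Hd\|^2 .$$

The signal $\eta=y-Ju=Md$ does not depend on the control. It is the purified output of Ben-Tal, Boyd and Nemirovski (2006). With $M^+=M^\top(MM^\top)^{-1}$, each instance splits orthogonally as

$$d=a+b,\qquad a\in\ker M,\qquad b=M^+\eta .$$

### 2.2 Causal controllers and noncausal benchmarks

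A *causal controller* $\pi$ chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and a random seed independent of the instance. We write $\operatorname{cost}(\pi,d)$ for its cost averaged over the seed. Since $J$ is strictly block lower triangular, induction on $t$ shows that we may equivalently take $u_t$ to be a function of $\eta_0,\dots,\eta_t$ and the seed. A *linear* causal controller is $u=Q\eta$ with $Q$ block lower triangular. It is implemented as $u=(I+QJ)^{-1}Qy$.

A *benchmark* is any map from instances to controls. It is a *measurement-feedback* benchmark if it depends only on $\eta$. The clairvoyant benchmark $K^*=-(D^\top D)^{-1}D^\top H$ satisfies

$$\operatorname{cost}(u,d)=\|D(u-K^*d)\|^2+\operatorname{cost}(K^*d,d).\tag{1}$$

The benchmark $u=Q\eta$ has transfer operator $\mathcal T_Q=DQM+H$. The $H_2$-optimal benchmark of Goel and Hassibi (2021), which minimizes $\|\mathcal T_Q\|_F$, is $Q_{nc}=K^*M^+$. Since $Q_{nc}\eta=K^*b$, identity (1) gives

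$$\operatorname{cost}(u,d)-\operatorname{cost}(Q_{nc}\eta,d)=\|e\|^2-2e^\top DK^*a,\qquad e=D(u-Q_{nc}\eta).\tag{2}$$

### 2.3 Regret against a family

For a nonempty family $\mathcal K$ of benchmarks, let

$$\mathcal K(d)=\{k(d):k\in\mathcal K\},\qquad \operatorname{OPT}(d)=\inf_{u\in\mathcal K(d)}\operatorname{cost}(u,d).$$

A causal controller $\pi$ has *regret level* $\lambda$ against $\mathcal K$ if

$$\operatorname{cost}(\pi,d)-\operatorname{OPT}(d)\le\lambda\|d\|^2\quad\text{for all }d .$$

**Problem 1 (Regret-optimal control against a family).** Find the infimum $\lambda_{\mathcal K}$ of the regret levels of all causal controllers, and a controller attaining it.

Goel and Hassibi (2021) take $\mathcal K=\{Q_{nc}\}$, restrict to linear controllers, and denote the optimal level by $\gamma_{opt}^2$.

## 3 Families of noncausal measurement-feedback controllers

We call $\mathcal K$ *ellipsoidal* if there are matrices $K_0,Z,Y$ such that

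$$\mathcal K(d)=\{K_0d+Zz:\ \|z\|\le\|Yd\|\}\quad\text{for all }d.\tag{3}$$

The ball $\{K_0+Z\Delta Y:\|\Delta\|\le1\}$ is ellipsoidal, because every $z$ in (3) equals $\Delta Yd$ for some contraction $\Delta$ of rank at most one. A single linear benchmark is the case in which $z$ is absent.

**Theorem 1.** *The following families are ellipsoidal.*

*(a) For $\rho\ge0$, all linear $Q$ with $\|\mathcal T_Q\|_F^2\le\|\mathcal T_{Q_{nc}}\|_F^2+\rho^2$.*

*(b) For $\kappa\ge1$, all linear $Q$ that minimize the expected cost when $d$ has mean zero and some covariance $\Sigma\succ0$ of condition number at most $\kappa$.*

*(c) For $\beta\ge\min_Q\|\mathcal T_Q\|$, all measurement-feedback benchmarks, linear or not, whose cost is at most $\beta^2\|d\|^2$ on every instance. The linear members alone give the same sets $\mathcal K(d)$.*

The choices $\rho=0$ and $\kappa=1$ both give $\{Q_{nc}\}$. In (b) the noise may be nonstationary, and correlated across time and between $w$ and $v$. The smallest $\beta$ in (c) gives all $H_\infty$-optimal benchmarks. The proof uses the following lemma.

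**Lemma 2.** *Let $P$ be symmetric, and suppose that*

$$\mathcal S_P(\eta)=\{u:\ \operatorname{cost}(u,d)\le d^\top Pd\text{ whenever }Md=\eta\}$$

*is nonempty for every $\eta$. Then there are matrices $Q_P,Z_P,Y_P$ such that, for every $\eta$,*

$$\mathcal S_P(\eta)=\{Q_P\eta+Z_Pz:\ \|z\|\le\|Y_P\eta\|\}.$$

*Proof.* Substitute $d=M^+\eta+a$ and write

$$\operatorname{cost}(u,d)-d^\top Pd=h(u,\eta)+2a^\top\ell(u,\eta)-a^\top Na .$$

Here $h$ is a quadratic form, $\ell$ is a linear map into $\ker M$, and $N$ is a symmetric operator on $\ker M$. The supremum over $a$ is finite for some $(u,\eta)$, so $N\succeq0$. It is therefore finite exactly on the subspace $\mathcal X$ where $\ell(u,\eta)\in\operatorname{range}N$. There it equals the quadratic form $\Psi=h+\ell^\top N^+\ell$, where $N^+$ is the pseudoinverse. Thus $u\in\mathcal S_P(\eta)$ if and only if $(u,\eta)\in\mathcal X$ and $\Psi(u,\eta)\le0$.

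Let $\mathcal X_0=\{u:(u,0)\in\mathcal X\}$. Taking $a=0$ gives $\Psi(u,0)\ge\|Du\|^2$ on $\mathcal X_0$. We can therefore choose $Z_P$ with range $\mathcal X_0$ and $\Psi(Z_Pz,0)=\|z\|^2$.

Every $\eta$ occurs in $\mathcal X$, so $\mathcal X=\{(Q_1\eta+Z_Pz,\eta)\}$ for some matrix $Q_1$. Completing the square in $z$, we may replace $Q_1$ by a matrix $Q_P$ for which

$$\Psi(Q_P\eta+Z_Pz,\eta)=\|z\|^2+\Psi(Q_P\eta,\eta).$$

The last term is a quadratic form in $\eta$. It is nonpositive because $\mathcal S_P(\eta)$ is nonempty, so it equals $-\|Y_P\eta\|^2$ for a square matrix $Y_P$. ∎

*Proof of Theorem 1.* In (a) and (b) we may assume $b\ne0$, since otherwise $\eta=0$ and both sides of (3) will be $\{0\}$.

(a) The two terms on the right of

$$QM-K^*=(Q-Q_{nc})M-K^*(I-M^+M)$$

have orthogonal row spaces. By (1), the constraint is therefore $\|D(Q-Q_{nc})M\|_F\le\rho$. Since $\eta=Mb$, it implies $\|D(Q-Q_{nc})\eta\|\le\rho\|b\|$.

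Conversely, if $\|D\xi\|\le\rho\|b\|$, then $Q=Q_{nc}+\xi b^\top M^+/\|b\|^2$ satisfies the constraint and $Q\eta=Q_{nc}\eta+\xi$. So (3) holds with

$$K_0=Q_{nc}M,\qquad Z=(D^\top D)^{-1/2},\qquad Y=\rho M^+M .$$

(b) By (1), the minimizer for $\Sigma$ solves the least-squares problem $\min_Q\|D(QM-K^*)\Sigma^{1/2}\|_F$. Its output is $K^*\hat d$, where

$$\hat d=\Sigma c,\qquad c=M^\top(M\Sigma M^\top)^{-1}\eta .$$

Since $M\hat d=\eta$, we have $\hat d=b+a'$ with $a'\in\ker M$. Put $\tau=(\kappa-1)/(2\sqrt\kappa)$. We claim that the possible values of $a'$ are exactly those with $\|a'\|\le\tau\|b\|$.

Scale $\Sigma$ so that its spectrum lies in $[1,\kappa]$. Then $(\Sigma-I)(\kappa I-\Sigma)\succeq0$, which gives Kantorovich's inequality

$$(1+\kappa)\,c^\top\hat d\ \ge\ \|\hat d\|^2+\kappa\|c\|^2\ \ge\ 2\sqrt\kappa\,\|c\|\,\|\hat d\| .$$

Also $c^\top\hat d=c^\top b\le\|c\|\|b\|$. Hence $\|\hat d\|^2\le(1+\tau^2)\|b\|^2$, that is, $\|a'\|\le\tau\|b\|$.

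Conversely, $\Sigma=I$ gives $a'=0$. Let $a'\in\ker M$ have norm $r\|b\|$ with $0<r\le\tau$. Let $\Sigma$ act as

$$\begin{bmatrix}1&r\\ r&1+2r^2\end{bmatrix}$$

in the orthonormal basis $b/\|b\|,\ a'/\|a'\|$, and as the identity on the orthogonal complement. The eigenvalues of this block are $1+r^2\pm r\sqrt{1+r^2}$. They lie on either side of 1, and their ratio is $(r+\sqrt{1+r^2})^2\le\kappa$. Since $b\in\operatorname{range}M^\top$ and $M\Sigma b=M(b+a')=\eta$, we get $c=b$ and $\hat d=b+a'$. This proves the claim, and (3) holds with

$$K_0=Q_{nc}M,\qquad Z=K^*(I-M^+M),\qquad Y=\tau M^+M .$$

(c) Take $P=\beta^2I$. A map belongs to the family exactly when its value at each $\eta$ lies in $\mathcal S_P(\eta)$. These sets are nonempty by the choice of $\beta$, so Lemma 2 gives (3). The linear members $Q_P+Z_P\Delta Y_P$ with $\|\Delta\|\le1$ reach every point of $\mathcal S_P(\eta)$. ∎

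## 4 Derivation of the regret-optimal controller for an ellipsoidal family

Fix an ellipsoidal family. By restricting $z$ to $(\ker Z)^\perp$, we may assume that $Z$ is injective. We may also assume $Y\ne0$, since otherwise we can delete $z$ and take $Y=I$.

We first outline the argument. Attaching a multiplier $\mu$ to the constraint in (3) gives a quadratic lower bound on $\operatorname{OPT}$. The best linear controller for that bound is governed by instances that remain invisible until some time $t$. The main task is to show that the multiplier loses nothing, even against nonlinear controllers. We do this by superposing two such instances, with random coefficients chosen so that the benchmark is admissible on every outcome.

For $0\le t\le T$, define the decreasing subspaces

$$V_t=\{d:\ \eta_0=\dots=\eta_{t-1}=0\},\qquad U_t=\{u:\ u_0=\dots=u_{t-1}=0\}.$$

Thus $V_0$ and $U_0$ are the whole spaces, $V_T=\ker M$, and $U_T=\{0\}$. Let $\Pi_t$ be the orthogonal projection onto $(DU_t)^\perp$, and let $\Phi_t=H^\top\Pi_tH$. Then

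$$d^\top\Phi_td=\min_{u\in U_t}\operatorname{cost}(u,d).$$

For $\delta=(d,z)$, define the quadratic forms

$$B(\delta)=\operatorname{cost}(K_0d+Zz,d),\qquad q(\delta)=\|Yd\|^2-\|z\|^2 .$$

For $\mu\ge0$, define $P_\mu$ by $d^\top P_\mu d=\min_z\,[B(d,z)-\mu q(d,z)]$. With $H_0=DK_0+H$ and $D_0=DZ$, this is

$$P_\mu=H_0^\top\big(I-D_0(\mu I+D_0^\top D_0)^{-1}D_0^\top\big)H_0-\mu Y^\top Y .$$

Finally, let the columns of $E_t$ be an orthonormal basis of $V_t$, and put

$$f(\mu)=\max_{0\le t\le T}\lambda_{\max}\big(E_t^\top(\Phi_t-P_\mu)E_t\big).$$

Our main result is the following.

**Theorem 3.** *Let $\mathcal K$ be an ellipsoidal family. The function $f$ is convex and has a minimizer $\mu_*\in[0,\infty)$. The optimal regret level over all causal controllers is*

$$\lambda_{\mathcal K}=f(\mu_*).$$

*Moreover:*

*(i) There is a linear causal controller $Q_c$ such that, for all $d$ and $z$,*

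$$\operatorname{cost}(Q_c\eta,d)-\operatorname{cost}(K_0d+Zz,d)\le\lambda_{\mathcal K}\|d\|^2-\mu_*\big(\|Yd\|^2-\|z\|^2\big).\tag{4}$$

*In particular, $Q_c$ has regret level $\lambda_{\mathcal K}$. Given $\mu_*$ and $f(\mu_*)$, it is found by solving $(n+p)T$ systems of linear equations.*

*(ii) There is a set of at most four nonzero instances, depending only on the system and the family, such that every causal controller $\pi$ satisfies*

$$\operatorname{cost}(\pi,d)-\operatorname{OPT}(d)\ge\lambda_{\mathcal K}\|d\|^2$$

*on at least one of them.*

We need one lemma for each part.

**Lemma 4.** *Let $P$ be symmetric, and suppose $d^\top\Phi_td\le d^\top Pd$ for all $t$ and all $d\in V_t$. Then some linear causal controller $Q$ satisfies $\operatorname{cost}(Q\eta,d)\le d^\top Pd$ for all $d$.*

*Proof.* Choose a basis $\xi_1,\dots,\xi_{(n+p)T}$ of $V_0$ by starting with a basis of $V_T$, extending it to $V_{T-1}$, and so on. Let $X_j$ be the span of the first $j$ vectors, and let $t(j)$ be the largest $t$ with $\xi_j\in V_t$. We define a linear map $R$ one basis vector at a time, so that $R\xi_j\in U_{t(j)}$ and

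$$\operatorname{cost}(Rx,x)\le x^\top Px\quad\text{for all }x\in X_j.\tag{5}$$

Suppose this is done on $X_{j-1}$, where $X_0=\{0\}$, and put $t=t(j)$. Then $X_j\subseteq V_t$ and $RX_{j-1}\subseteq U_t$. For $u\in U_t$ and $x\in X_{j-1}$, let

$$h(u,x)=\operatorname{cost}(Rx+u,\,x+\xi_j)-(x+\xi_j)^\top P(x+\xi_j).$$

This function is strictly convex in $u$. It is concave in $x$ by the induction hypothesis. Since $Rx+U_t=U_t$,

$$\min_{u\in U_t}h(u,x)=(x+\xi_j)^\top(\Phi_t-P)(x+\xi_j)\le0 .$$

A quadratic polynomial that is bounded above attains its maximum. Take a maximizing $x$ for this expression, together with the corresponding minimizing $u$. By the chain rule, this pair solves the linear system $\nabla h=0$.

Let $(u^*,x^*)$ be any solution of that system. By concavity in $x$ and convexity in $u$,

$$h(u^*,x)\le h(u^*,x^*)=\min_{u\in U_t}h(u,x^*)\le0\quad\text{for all }x\in X_{j-1}.$$

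Set $R\xi_j=u^*$. By homogeneity, (5) now holds on $X_j$.

The resulting map satisfies $RV_t\subseteq U_t$ for all $t$. It vanishes on $V_T=\ker M$, so $R=QM$ with $Q=RM^+$. If $\eta_0=\dots=\eta_{t-1}=0$, then $M^+\eta\in V_t$ and hence $Q\eta\in U_t$. So $Q$ is block lower triangular. ∎

**Lemma 5.** *Let $t\le t'$, $d\in V_t$ and $d'\in V_{t'}$. Let $\sigma$ be a uniform random sign, and let $s$ be an independent, finitely supported random variable with $\mathbb Es=0$ and $\mathbb Es^2=1$. Then every causal controller $\pi$ satisfies*

$$\mathbb E\operatorname{cost}\big(\pi,\sigma(d+sd')\big)\ge d^\top\Phi_td+d'^\top\Phi_{t'}d' .$$

*Proof.* We may assume the left side is finite, so that the control $u$ is square integrable. Apply Bessel's inequality for the orthonormal random variables $\sigma$ and $\sigma s$ to each coordinate of $Du+\sigma H(d+sd')$. It shows that the left side is at least

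$$\|D\,\mathbb E[\sigma u]+Hd\|^2+\|D\,\mathbb E[\sigma su]+Hd'\|^2 .$$

Before time $t$ the signal $\eta$ is zero, so the controls depend only on the seed. Hence $\mathbb E[\sigma u]\in U_t$. Before time $t'$ the controls depend only on the seed and $\sigma$, which are independent of $s$. Hence $\mathbb E[\sigma su]\in U_{t'}$. The result follows from the definitions of $\Phi_t$ and $\Phi_{t'}$. ∎

*Proof of Theorem 3.* By the definition of $P_\mu$,

$$f(\mu)=\max\big\{d^\top\Phi_td-B(\delta)+\mu q(\delta):\ 0\le t\le T,\ \delta=(d,z),\ d\in V_t,\ \|d\|=1\big\}.\tag{6}$$

So $f$ is convex. It is continuous on $[0,\infty)$ because $P_\mu$ is. Taking $t=0$, $z=0$ and $Yd\ne0$ in (6) shows that $f(\mu)\to\infty$ as $\mu\to\infty$. Hence a minimizer $\mu_*$ exists.

Put $\lambda_*=f(\mu_*)$. We prove (i) and (ii) with $\lambda_*$ in place of $\lambda_{\mathcal K}$. Together they imply $\lambda_{\mathcal K}=\lambda_*$.

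**The controller.** The matrix $P=P_{\mu_*}+\lambda_*I$ satisfies the hypothesis of Lemma 4. The resulting controller satisfies

$$\operatorname{cost}(Q_c\eta,d)\le d^\top Pd\le B(d,z)-\mu_*q(d,z)+\lambda_*\|d\|^2$$

for all $d$ and $z$. This is (4).

**The extremal instances.** Define

$$g_t(\delta)=d^\top\Phi_td-B(\delta)-\lambda_*\|d\|^2 .$$

Call $(t,\delta)$ *active* if $0\ne d\in V_t$ and $g_t(\delta)+\mu_*q(\delta)\ge0$. Multiplying $\delta$ by a nonzero scalar preserves this property.

For each $\mu\ge0$, let $(t_\mu,\delta_\mu)$ attain the maximum in (6). Using the same pair in (6) at $\mu_*$ gives

$$0\le f(\mu)-f(\mu_*)\le(\mu-\mu_*)\,q(\delta_\mu).$$

We also have $g_{t_\mu}(\delta_\mu)+\mu q(\delta_\mu)=f(\mu)-\lambda_*\ge0$. The vectors $\delta_\mu=(d_\mu,z_\mu)$ are bounded, because $\|d_\mu\|=1$, $B(d_\mu,z_\mu)\le B(d_\mu,0)$, and $B$ is positive definite in $z$.

Let $\mu\downarrow\mu_*$ along a sequence on which $t_\mu$ is constant and $\delta_\mu$ converges. The limit is an active pair with $q\ge0$. If $\mu_*>0$, letting $\mu\uparrow\mu_*$ likewise gives an active pair with $q\le0$.

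**The random instance.** We construct a random $\tilde\delta=(\tilde d,\tilde z)=\sigma(\delta+s\delta')$, with $t,t',d,d',\sigma,s$ as in Lemma 5. It will take at most four values and satisfy

$$g_t(\delta)+g_{t'}(\delta')\ge0,\qquad\text{and}\qquad q(\tilde\delta)\ge0,\quad\tilde d\ne0\quad\text{on every outcome.}\tag{7}$$

If some active pair $(t,\delta)$ has $q(\delta)\ge0$ and $\mu_*q(\delta)=0$, take that pair with $t'=t$ and $\delta'=0$. Then (7) holds, with $s$ a uniform sign.

Otherwise $\mu_*>0$, and there are active pairs with $q>0$ and with $q<0$. Scale them so that $q=1$ and $q=-1$. Name them $(t,\delta)$ and $(t',\delta')$, in an order with $t\le t'$. Adding their defining inequalities gives $g_t(\delta)+g_{t'}(\delta')\ge0$.

Write $q(\cdot,\cdot)$ for the bilinear form of $q$. Since $q(\delta')=-q(\delta)$,

$$q(\delta+s\delta')=q(\delta)(1-s^2)+2s\,q(\delta,\delta').$$

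This polynomial has two real roots $s_-<0<s_+$, with $s_-s_+=-1$. Let $s$ be the mean-zero random variable supported on these roots. Taking expectations in $(s-s_-)(s-s_+)=0$ gives $\mathbb Es^2=1$. By construction, $q(\tilde\delta)=0$ on every outcome.

If $\tilde d=0$ on some outcome, then $q(\tilde\delta)=0$ forces $\tilde z=0$. Then $\delta=-s\delta'$, which is impossible because $q(\delta)$ and $q(\delta')$ have opposite signs. This proves (7).

**The lower bound.** Since $q(\tilde\delta)\ge0$, we have $\operatorname{OPT}(\tilde d)\le B(\tilde\delta)$ on every outcome. The first two moments of $s$ give

$$\mathbb EB(\tilde\delta)=B(\delta)+B(\delta'),\qquad \mathbb E\|\tilde d\|^2=\|d\|^2+\|d'\|^2 .$$

By Lemma 5, every causal controller therefore satisfies

$$\mathbb E\big[\operatorname{cost}(\pi,\tilde d)-\operatorname{OPT}(\tilde d)-\lambda_*\|\tilde d\|^2\big]\ge g_t(\delta)+g_{t'}(\delta')\ge0 .$$

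The bracket is thus nonnegative at one of the values of $\tilde d$. This proves (ii). ∎

### 4.1 Consequences

When $z$ is absent, $f$ is nondecreasing and we may take $\mu_*=0$. This gives the following.

**Corollary 6.** *Against a single linear benchmark $K_0$, the optimal regret level over all causal controllers is*

$$\max_{0\le t\le T}\lambda_{\max}\big(E_t^\top(\Phi_t-H_0^\top H_0)E_t\big),$$

*and a linear controller attains it. For $K_0=Q_{nc}M$, this number is the $\gamma_{opt}^2$ of Goel and Hassibi (2021).*

The same proof handles other forms of guarantee.

**Corollary 7.** *Let $\mathcal K$ be ellipsoidal, let $\alpha>0$, and let $\Lambda$ be symmetric. There is a causal controller with*

$$\operatorname{cost}(\pi,d)\le\alpha\operatorname{OPT}(d)+d^\top\Lambda d\quad\text{for all }d$$

*if and only if some $\mu\ge0$ satisfies $E_t^\top(\Phi_t-\alpha P_\mu-\Lambda)E_t\preceq0$ for all $t$. In that case the controller can be taken linear.*

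*Proof.* The proof of Theorem 3 uses only that $B$ is a quadratic form, positive definite in $z$, and that $\operatorname{OPT}(d)=\min\{B(d,z):q(d,z)\ge0\}$. Apply it to the form $\alpha B(d,z)+d^\top\Lambda d$. This replaces $P_\mu$ by $\alpha P_{\mu/\alpha}+\Lambda$. The guarantee is achievable exactly when the resulting optimal level is at most zero. ∎

Taking $\Lambda=0$ characterizes the achievable competitive ratios. Taking $\alpha=1$ covers, for example, regret bounds in terms of the pathlength $\sum_t\|w_t-w_{t-1}\|^2$ and the energy of $v$.

**Relation to the Nehari problem.** Apply Lemma 2 with $P=P_{\mu_*}+\lambda_{\mathcal K}I$. A controller $Q$ satisfies (4) exactly when $Q\eta\in\mathcal S_P(\eta)$ for all $\eta$. Suppose $Z_P$ and $Y_P$ are invertible. Only $Z_PZ_P^\top$ and $Y_P^\top Y_P$ matter, so both factors can be chosen lower triangular. The condition becomes

$$\|X-Z_P^{-1}Q_PY_P^{-1}\|\le1,\qquad Q=Z_PXY_P,$$

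which is one Nehari problem in the causal matrix $X$. Lemma 4 supplies the controller whether or not these factors are invertible.

### 4.2 An example

Take $T=2$ and the scalar system $x_1=w_0$, $x_2=x_1+u_1$, $y_t=x_t+v_t$, with unit weights. Put

$$a_0=\frac{w_0-v_1}{\sqrt2},\qquad b_0=v_0,\qquad b_1=\frac{w_0+v_1}{\sqrt2},\qquad \theta=2\sqrt2\,u_1+b_1 .$$

Then $\eta=(b_0,\sqrt2\,b_1)$, $\|b\|^2=b_0^2+b_1^2$, $\|d\|^2=a_0^2+w_1^2+\|b\|^2$, and

$$\operatorname{cost}(u,d)=u_0^2+\tfrac32w_0^2+\tfrac14(\theta+a_0)^2.\tag{8}$$

The benchmark $Q_{nc}$ sets $u_0=\theta=0$. The family in Theorem 1(a), with $\rho>0$, allows $u_0^2+\theta^2/4\le\rho^2\|b\|^2$. Hence

$$d^\top P_\mu d=\tfrac32w_0^2+\frac{\mu\,a_0^2}{4(1+\mu)}-\mu\rho^2\|b\|^2 .$$

The largest eigenvalue in the definition of $f$ is $\mu\rho^2$ for $t=0,1$, and $1/(4(1+\mu))$ for $t=2$. Therefore

$$\lambda_{\mathcal K}=\min_{\mu\ge0}\max\Big\{\mu\rho^2,\ \frac1{4(1+\mu)}\Big\}=\frac\rho2\Big(\sqrt{1+\rho^2}-\rho\Big)>0 .$$

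Here $d^\top\Phi_td\le\operatorname{OPT}(d)$ for every $t$ and every $d\in V_t$. Indeed, $d^\top\Phi_td$ is the clairvoyant cost for $t=0,1$, and the two sides are equal on $V_2$. So the usual argument with a single starting time, which is Lemma 5 with $d'=0$, gives no positive lower bound.

## 5 Arbitrary families of benchmarks

We now drop the ellipsoidal assumption. A constant-factor guarantee remains whenever the family contains $Q_{nc}$, and the controller need not know the family.

**Theorem 8.** *Let $Q_c$ be a linear causal controller with optimal regret level against $\{Q_{nc}\}$. Let $\mathcal K$ be any family of benchmarks, linear or not, that contains $Q_{nc}$. Then $Q_c$ has regret level $3\lambda_{\mathcal K}$ against $\mathcal K$. If $\mathcal K$ also consists of measurement-feedback benchmarks and is closed under $k\mapsto2Q_{nc}-k$, then $Q_c$ has regret level $2\lambda_{\mathcal K}$.*

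*Proof.* Put

$$r(\pi,d)=\operatorname{cost}(\pi,d)-\operatorname{cost}(Q_{nc}\eta,d),\qquad \Gamma(d)=\operatorname{cost}(Q_{nc}\eta,d)-\operatorname{OPT}(d)\ge0 .$$

Suppose $\pi$ has level $\lambda$ against $\mathcal K$, so that $r(\pi,d)+\Gamma(d)\le\lambda\|d\|^2$. Then $\pi$ also has level $\lambda$ against $\{Q_{nc}\}$. By Corollary 6, $r(Q_c,d)\le\lambda\|d\|^2$.

For $d=a+b$, let $\bar d=-a+b$. The two instances have the same norm and the same $\eta$, so (2) gives $r(\pi,d)+r(\pi,\bar d)\ge0$. Adding the regret bounds at $d$ and $\bar d$ yields

$$\Gamma(d)+\Gamma(\bar d)\le2\lambda\|d\|^2 .$$

Thus $r(Q_c,d)+\Gamma(d)\le3\lambda\|d\|^2$.

In the symmetric case, the set of vectors $e$ that the family produces in (2) depends only on $\eta$ and is closed under negation. So $\Gamma(d)=\Gamma(\bar d)$, and the bound improves to $2\lambda\|d\|^2$. Letting $\lambda\downarrow\lambda_{\mathcal K}$ completes the proof. ∎

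Exact optimality can fail, even for a linear controller designed for the family.

**Proposition 9.** *For the system of Section 4.2, there is a family of four linear measurement-feedback benchmarks, containing $Q_{nc}$, against which every linear causal controller is strictly suboptimal.*

*Proof.* Identify $b$ with $(b_0,b_1)$. Let $k_0=0$, and let $k_1,k_2,k_3\in\mathbb R^2$ have length $\varepsilon=1/\sqrt{90}$ and mutual angles $120^\circ$. Benchmark $i$ sets $u_0=0$ and $\theta=\theta_i=k_i^\top b$.

Let $\nu>0$. Maximizing over $a_0$ and $w_1$ using (8) shows that a deterministic controller has level $\nu/4$ exactly when

$$4u_0^2+\theta^2-\theta_i^2+\frac{(\theta-\theta_i)^2}{\nu}\le\nu\|b\|^2\quad\text{for all }b\text{ and }i.\tag{9}$$

A linear controller has $\theta=k^\top b$, and setting $u_0=0$ preserves (9). The set of $k$ that then satisfy (9) is convex and invariant under rotation by $120^\circ$. If it is nonempty, it contains $0$. This requires $\varepsilon^2(1/\nu-1)\le\nu$, that is, $\nu\ge0.1$.

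Now take $u_0=0$ and $\theta=\frac12(\max_i\theta_i+\min_i\theta_i)$. This controller is causal, because $b$ is known at time 1. It satisfies

$$|\theta|\le\tfrac12\varepsilon\|b\|,\qquad|\theta-\theta_i|\le\tfrac{\sqrt3}2\varepsilon\|b\| .$$

For $\nu=0.095$, the left side of (9) is therefore at most

$$\frac1{90}\Big(\frac14+\frac3{4\nu}\Big)\|b\|^2\le0.091\,\|b\|^2 .$$

So this controller has level $0.095/4$, while no linear controller has a level below $0.1/4$. ∎
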